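# Multi-pass Information Cost Does Not Equal Amortized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Garg, Li, Wang, Woodruff and Zhang (STOC 2024) prove streaming lower bounds through an information measure $MIC$. It satisfies $MIC\le 2ksn$ for algorithms that make $k$ passes over $n$ independent items with $s$ bits of memory. We ask how much this inequality can lose.

1. We construct a planted detection problem, with exponentially long items, that has a one-pass algorithm with $MIC=O(n\log n)$ under every product dist&#8203;ribution. The inequality therefore cannot prove more than $ks=\Omega(\log n)$. Yet solving $t$ copies in $k\le n^2$ passes requires $ks=\Omega(tn\log n)$, for every $t$. Thus amortized memory can be exponentially larger than information per step.

2. This factor $n$ is the largest possible for one-pass detection against the uniform dist&#8203;ribution whenever $MIC\ge n$. In contrast, for total functions computed in one pass with bounded error on every input, $MIC$ bounds the entropy that the memory needs under a product dist&#8203;ribution up to a factor $O(\log n)$ and $O(1)$ bits per step.

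## 1 Introduction

Braverman, Garg and Woodruff [BGW20] defined an information cost for one-pass streaming algorithms. It was later applied to amortized counting [AHNY24] and to learning [BBS22]. Braverman, Garg, Li, Wang, Woodruff and Zhang [BGL+24] extended it to $k$ passes. If $\mathsf M_{(i,j)}$ is the memory after item $j$ of pass $i$, their measure is

$$
\begin{aligned}
MIC(\mathsf M,\mu)={}&\sum_{i=1}^k\sum_{j=1}^n\sum_{\ell\le j}\mathrm I\big(\mathsf M_{(i,j)};X_\ell\mid \mathsf M_{(\le i,\ell-1)},\mathsf M_{(\le i-1,j)}\big)\\
&+\sum_{i=1}^k\sum_{j=1}^n\sum_{\ell>j}\mathrm I\big(\mathsf M_{(i,j)};X_\ell\mid \mathsf M_{(\le i-1,\ell-1)},\mathsf M_{(\le i-1,j)}\big).
\end{aligned}
$$

They show that an algorithm with $s$ bits of memory satisfies

$$MIC(\mathsf M,\mu)\le 2ksn\tag{1}$$

for every product dist&#8203;ribution $\mu$. Their applications raise two questions about the measure itself.

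**Detection problems.** In the needle problem, an algorithm must tell a uniform stream from one with a planted structure. The lower bound of [BGL+24] shows that doing so forces large $MIC$ on the uniform stream. The approach has since been used for other learning and detection problems [LWZ25, GHPS26, KJ26]. Can it prove a nearly tight bound for every detection problem?

**Many copies.** The measure also gives direct sum theorems. In two-party communication, information cost is exactly the cost per copy of solving many copies [BR14]. Is $MIC/n$ likewise close to the memory per copy?

We answer both questions in the negative.

### 1.1 Our Contributions

Some gaps in (1) are uninteresting. Memory is a maximum over times and inputs, whereas $MIC/n$ is an average. To exclude such gaps, we prove our lower bound for the *entropy cost*

$$EC(\mathsf M,\mu)=\sum_{i=1}^k\sum_{j=1}^n \mathrm H(\mathsf M_{(i,j)}\mid R)\ \le\ ksn,$$

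where $R$ is all the randomness of the algorithm. For deterministic one-pass algorithms on product dist&#8203;ributions, $EC=MIC$.

#### 1.1.1 The Separation

Let $\boldsymbol D_0$ be the uniform dist&#8203;ribution on streams of $n$ items.

**Theorem 1.1 (Information versus amortized memory).** *For every sufficiently large $n$ divisible by $3$, there is a dist&#8203;ribution $\boldsymbol D_1$ on streams of $n$ items, each of $2^{O(n^{13})}$ bits, with the following properties.*

*(a) A one-pass private-coin algorithm $\mathsf W$ distinguishes $\boldsymbol D_0$ from $\boldsymbol D_1$ with error at most $n^{-4}$. For every product dist&#8203;ribution $\mu$, it has $MIC(\mathsf W,\mu)=O(n\log n)$.*

*(b) For every $t\ge1$ and $k\le n^2$, any $k$-pass algorithm that solves $t$ simultaneous copies, each with error at most $1/3$, has entropy cost $\Omega(tn^2\log n)$ on uniform input. In particular, $ks=\Omega(tn\log n)$. Public coins are allowed.*

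*(c) One copy can be solved deterministically in one pass, with $O(n\log n)$ bits and error at most $n^{-4}$.*

Thus the one-pass memory per copy is $\Theta(n\log n)$, while the information per step is $O(\log n)$. Measuring information under a different product dist&#8203;ribution does not help.

An exponential gap also remains when the items are single bits.

**Corollary 1.2 (Streams of bits).** *For infinitely many $N$, some dist&#8203;ribution on $\{0,1\}^N$ can be distinguished from uniform by a one-pass algorithm with $MIC=O(N\log\log N)$ under every product dist&#8203;ribution, although every $k$-pass distinguisher with error at most $1/3$ needs $ks=\Omega((\log N)^{1/13})$.*

#### 1.1.2 Limits on Any Separation

Two short compression arguments put the example in context.

**Theorem 1.3 (Detection problems).** *Let $\boldsymbol D_1$ be arbitrary, and suppose a $k$-pass algorithm $\mathsf M$ distinguishes it from $\boldsymbol D_0$ with error $\varepsilon$. For every $\delta\in(0,1)$, a public-coin $k$-pass algorithm does so with error at most $\varepsilon+\delta$ and memory $O\big((MIC(\mathsf M,\boldsymbol D_0)+kn)/\delta\big)$.*

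For one pass, constant $\delta$ and $MIC\ge n$, the ratio of memory to $MIC/n$ is therefore $O(n)$. Theorem 1.1 attains this ratio.

**Theorem 1.4 (Total functions).** *Suppose a one-pass algorithm $\mathsf M$ computes a total function $f$ with error at most $1/3$ on every input. For every product dist&#8203;ribution $\mu$ and $\varepsilon\in(0,1/2)$, a public-coin one-pass algorithm computes $f$ with error at most $\varepsilon$ under $\mu$ and has entropy cost*

$$O(\log(n/\varepsilon))\cdot MIC(\mathsf M,\mu)+O(n).$$

**Earlier work.** Ganor, Kol and Raz [GKR14] separate two-party information from communication exponentially. Braverman and Oshman [BO15] give a gap that grows with the number of players in the broadcast model. Both gaps concern a single copy, and both models admit amortized compression [BR14, BO15]. Our example relies on private coins, whose effect on information was studied for bounded-round protocols in [BG14]. We know of no earlier unbounded separation between the measures of [BGW20, BGL+24] and amortized entropy cost for a detection problem.

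Theorems 1.3 and 1.4 use standard channel simulation [HJMR10, LE18]. The hybrid argument in Theorem 1.4 is in the spirit of the comparison of two-player and many-player one-way communication in [WY19].

### 1.2 Technical Overview

**The problem.** The input describes a layered graph of very large degree. The end of an edge is determined by a *colour*, which selects one of $m=\mathrm{poly}(n)$ public positions, and by a short *label*. Colours and labels are secret-shared among three consecutive items. The planted dist&#8203;ribution hides a sparse "tube" that contains the root and that walks rarely leave. The last layer marks the tube, so following one path solves the problem.

**Why information is small.** Choose each edge with private coins. Given the edge, the input contributes only $O(\log m)$ bits to the next vertex. The random choice of edge also spreads that vertex so widely that it retains only $O(\log m)$ bits about the past.

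**Why memory is large.** Once the coins are fixed, an algorithm can forget its path only if different paths merge. The public structure is locally sparse, so a merge requires one of a constant number of colours. An algorithm that examines far fewer than $m$ edges is unlikely to see such a colour. Its current vertex then essentially determines all the colours along its path, and these contain $\Omega(n\log n)$ bits.

**Our technique.** We first show that any successful algorithm of small cost must expose a path. This combines density-restoring partitions [GPW17] with Fourier analysis, as in the multi-pass lower bound of [FMW25]. The treatment of additive shares follows the idea of [GRT21].

Amortization needs a further argument, because the other copies can serve as private coins for any one copy. We condition on the current vertices of a small set of copies, as in correlation rounding [RT12]. This confines almost every other vertex to a small set, while revealing too little to help many paths merge. We can then trace most paths backwards simultaneously.

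### 1.3 Future Directions

The items in Theorem 1.1 are exponentially long, and the planted dist&#8203;ribution depends on their order. Is there a polynomial gap with short items, or with samples that are i.i.d. given a hidden parameter? We also leave open whether Theorem 1.4 extends to several passes, or to algorithms $\mathsf M$ that are correct only on average.

### 1.4 Organization

Section 2 gives preliminaries. Section 3 defines the problem and bounds its information cost. Section 4 proves the lower bound, and Section 5 proves the compression theorems. Three auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

Logarithms are base $2$. Alphabets and state spaces are finite.

**Streaming algorithms.** An algorithm starts in a fixed state. Its transitions may depend arbitrarily on the pass and the position, and its output is a function of the final state. Private coins are drawn afresh at each step. Public coins are available throughout at no cost. We evaluate $MIC$ only for private-coin algorithms.

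In the $t$-copy problem, the $j$-th items of all copies arrive together. For every $z\in\{0,1\}^t$, when the copies are drawn independently from $\boldsymbol D_{z_1},\dots,\boldsymbol D_{z_t}$, each output bit must be correct with probability at least $2/3$.

**Fourier analysis.** Let $G$ be a finite vector space over $\mathbb F_2$. Norms, inner products and convolutions on $G^T$ use the uniform measure. A *density* is a nonnegative function $g$ of mean $1$, and $\mathrm{KL}(g)=\mathbb E[g\log g]$.

For $F\subseteq T$, let $g^{=F}$ be the sum of the Fourier terms of $g$ whose characters have support exactly $F$. We use the following form of the standard level-$d$ inequality, which is independent of $|G|$.

**Lemma 2.1.** *If $K\ge2$, $0\le g\le2^K$ and $\mathbb Eg\le1$, then $\sum_{|F|=d}\|g^{=F}\|_1^2\le4(4K)^d$ for all $d\ge 1$.*

**Dense sets.** The *deficiency* of a nonempty set $A\subseteq G^T$ is $\Delta(A)=|T|\log|G|-\log|A|$. Call $A$ *dense* if a uniform $z\in A$ satisfies $\Pr[z_F=a]\le(n/|G|)^{|F|}$ for all $F$ and $a$.

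**Lemma 2.2 (Density-restoring partition [GPW17]).** *Every nonempty $A\subseteq G^T$ has a partition in which each part is constant on some set $I\subseteq T$ and has a dense projection $A'$ to $T\setminus I$. For the part containing a uniform point of $A$,*

$$\mathbb E[\Delta(A')+|I|\log n]\le\Delta(A)+2.$$

Both lemmas are proved in Appendix A. We cite the next one.

**Lemma 2.3 (Strong functional representation [LE18]).** *For finite-valued random variables $(X,Y)$, there are a variable $Z$ independent of $X$ and a function $\phi$ such that $(X,\phi(X,Z))$ has the law of $(X,Y)$ and*

$$\mathrm H(\phi(X,Z)\mid Z)\le \mathrm I(X;Y)+\log(\mathrm I(X;Y)+1)+4.$$

In particular, given $Z$, the value $\phi(X,Z)$ has a prefix code of expected length at most $2\mathrm I(X;Y)+6$.

## 3 The Tube Problem and Its Information Cost

### 3.1 Definition

Set

$$L=n/3,\quad w=\lceil40\log n\rceil,\quad m=2^w,\quad \Sigma=\mathbb F_2^w,\quad G=\Sigma^2,\quad \eta=n^{-5}.$$

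Let $V$ be a set of $2^{n^{13}}$ *positions*, one of which is called $0$.

- A *node* is a pair $x=(v,\sigma)\in V\times\Sigma$ of a position and a *label*.
- A *slot* is a pair $e=(x,y)$ of a node, its *source*, and an index $y\in V$. The set of slots is $\mathcal S$.
- An *arc* is a pair $(e,b)$ of a slot and a *colour* $b\in\Sigma$.

A public map $h$ gives the position at which each arc ends.

**Lemma 3.1.** *For large $n$ there is a map $h:\mathcal S\times\Sigma\to V$ with the following properties.*

*(H1) For every node $x$ and position $v$, at most $2m$ arcs with source $x$ end at $v$.*

*(H2) For every slot $e$ and position $v$, at most $20$ arcs of $e$ end at $v$.*

*(H3) For every $C\subseteq V$ with $|C|\le2^{n^{12}}$, the arcs ending in $C$ can be divided into **steered** and **traceable** arcs so that each slot has at most $20$ steered arcs and each $v\in C$ is the end of at most $20$ traceable arcs.*

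A random map works; see Appendix B. Fix $h$, and fix a division as in (H3) for every such $C$.

The items $X_1,\dots,X_n$ are elements of $G^{\mathcal S}$. They define $L$ *tables*

$$c_j=X_{3j-2}+X_{3j-1}+X_{3j}.$$

There is a copy of the node set at each level $0,\dots,L$. If $c_j(e)=(b,\sigma)$, then slot $e$ of table $j$ leads from its source at level $j-1$ to the node $(h(e,b),\sigma)$ at level $j$. The *root* is the node $(0,0)$ at level $0$.

**Definition 3.2 (Planted dist&#8203;ribution $\boldsymbol D_1$).**

1. Choose $r_0,\dots,r_{L-1}:V\to\Sigma$ uniformly subject to $r_0(0)=0$, and put $r_L\equiv0$. A node $(v,\sigma)$ at level $j$ is *in the tube* if $\sigma=r_j(v)$.
2. Call slot $(x,y)$ of table $j$ *live* if $x$ is in the tube at level $j-1$. For $j=L$, also require $y=0$.
3. Draw the entries $c_j(e)=(b,\sigma)$ independently. The colour $b$ is uniform. If $e$ is live, then with probability $1-\eta$ set $\sigma=r_j(h(e,b))$. In all other cases choose $\sigma$ uniformly.
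4. Split each $c_j$ into three uniformly random additive shares.

### 3.2 The Random Walk Algorithm

Algorithm $\mathsf W$ starts at the root $x_0$. On reaching table $j$, it draws a uniform $y_j\in V$, except that $y_L=0$. It adds up the three shares of $c_j(x_{j-1},y_j)$, storing only $x_{j-1}$, $y_j$ and the partial sum. It then replaces its state by the next node $x_j$. It answers "planted" if $x_L$ has label $0$.

Under $\boldsymbol D_0$, it errs with probability $1/m$. Under $\boldsymbol D_1$, it leaves the tube with probability at most $L\eta$. Both errors are at most $n^{-4}$.

The same error bounds hold if every $y_j$ is $0$. In that case the entries read so far determine the state, and they occupy $O(Lw)$ bits. This proves Theorem 1.1(c).

For a one-pass algorithm, write $\mathsf M_u$ for the state at time $u$ and $R_u$ for the coins of that step. Then $MIC=\sum_u\mathcal I_u$, where $\mathcal I_u=\sum_{\ell\le u}\mathrm I(\mathsf M_u;X_\ell\mid\mathsf M_{\ell-1})$.

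**Lemma 3.3.** *Under a product dist&#8203;ribution, for every $0\le a\le u$,*

$$\mathrm I(\mathsf M_u;X_{\le u})\le\mathcal I_u\le \mathrm I(\mathsf M_u;\mathsf M_a)+\mathrm H(\mathsf M_u\mid\mathsf M_a,R).$$

*Proof.* The pair $(X_{<\ell},R_{<\ell})$ determines $\mathsf M_{\ell-1}$. Given that state, the pair is independent of $(X_\ell,\mathsf M_u)$. Hence the $\ell$-th term of $\mathcal I_u$ equals

$$\mathrm I(\mathsf M_u;X_\ell\mid X_{<\ell},R_{<\ell}).$$

Since $X_\ell$ is independent of $(X_{<\ell},R)$, this lies between $\mathrm I(\mathsf M_u;X_\ell\mid X_{<\ell})$ and $\mathrm I(\mathsf M_u;X_\ell\mid X_{<\ell},R)$. The chain rule gives the lower bound.

For the upper bound, the terms with $\ell\le a$ sum to at most $\mathrm I(\mathsf M_u;X_{\le a},R_{\le a})=\mathrm I(\mathsf M_u;\mathsf M_a)$. The other terms sum to at most $\mathrm H(\mathsf M_u\mid X_{\le a},R)\le\mathrm H(\mathsf M_u\mid\mathsf M_a,R)$. ∎

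*Proof of Theorem 1.1(a).* Let time $u$ fall in table $j$. The state $\mathsf W_u$ is a function of $(x_{j-1},y_j,z)$, where $z\in G$ is the partial or complete sum. Let $a$ be the time at which table $j-2$ ends, or $a=0$ if $j\le2$.

Given $\mathsf W_a$ and the coins, the state is determined by $z$ and the entry read from table $j-1$, if any. Therefore $\mathrm H(\mathsf W_u\mid\mathsf W_a,R)\le4\log m$.

If $j\le 2$, then $\mathsf W_a$ is constant. Otherwise write $x_{j-1}=(v,\sigma)$. The index $y_{j-1}$ is uniform and independent of $x_{j-2}$. By (H1), every value of $v$ has probability at most $2m/|V|$ given $x_{j-2}$, so $\mathrm I(v;x_{j-2})\le\log(2m)$. Since $y_j$ is independent of $(v,x_{j-2})$,

$$\mathrm I(\mathsf W_u;\mathsf W_a)\le \mathrm I(v;x_{j-2})+\mathrm H(\sigma,z)\le4\log m+1.$$

Lemma 3.3 gives $\mathcal I_u\le8\log m+1=O(\log n)$. ∎

*Proof of Corollary 1.2, assuming Theorem 1.1(b).* Present the items bit by bit. The length $N$ satisfies $\log N=\Theta(n^{13})$. The preceding proof applies unchanged, with $z$ updated one bit at a time, and gives $O(\log n)$ information per step.

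Any algorithm for the bit stream is also an algorithm for the original stream. Thus $ks=\Omega(n\log n)$ for $k\le n^2$. For larger $k$ this bound is trivial. ∎

## 4 Multi-Pass Lower Bound for the Tube Problem

We now prove Theorem 1.1(b). Throughout, $n$ is large and $q=n^4$.

### 4.1 Setup

We may assume $t\ge n^3$. Indeed, running independent instances of an algorithm on disjoint groups of copies preserves both the error and the entropy cost per copy.

Let $P_0$ be the uniform dist&#8203;ribution on all $t$ copies. Let $P_i$ be the dist&#8203;ribution in which only copy $i$ is planted. The average advantage

$$\frac1t\sum_{i=1}^t\big(P_0[\text{output }i\text{ is }0]-P_i[\text{output }i\text{ is }0]\big)\tag{2}$$

is at least $1/3$. With probability at least $1/5$ over the coins, it is at least $1/6$. By Markov's inequality, we can therefore fix the coins so that (2) is at least $1/6$ and the entropy cost grows by a factor of at most $6$.

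From now on the algorithm is deterministic, and probabilities refer to $P_0$ unless stated otherwise. Let $\kappa_j$ be the sum, over all passes, of the entropies of the states after items $3j-2$, $3j-1$ and $3j$. We must show that $\sum_j\kappa_j=\Omega(tn^2\log n)$, so we may assume

$$\sum_j\kappa_j\le tn^3.\tag{3}$$

### 4.2 Refining the Transcript

View the algorithm as a blackboard protocol in which each of $n$ players holds one item of every copy and announces memory states. Call the three players of table $j$ $\mathsf A_j,\mathsf B_j,\mathsf C_j$. Their inputs have coordinates indexed by $[t]\times\mathcal S$.

We add further deterministic announcements. Given any partial transcript, the players' inputs are then independent, and each is uniform on the set of inputs consistent with that player's announcements.

For each table we maintain a list $Q_j\subseteq[t]\times\mathcal S$, initially empty. An *inspection* by a player of table $j$ has two steps.

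1. The player announces its shares on $Q_j$.
2. It applies Lemma 2.2 to its set of consistent inputs, on the coordinates outside $Q_j$, and announces the part containing its input. The coordinates $I$ fixed by this part are appended to $Q_j$ in lexicographic order.

Players $\mathsf A_j$ and $\mathsf B_j$ inspect immediately after each memory state they announce. After the last pass, $\mathsf A_j$ inspects once more. Then $\mathsf B_j$ and $\mathsf C_j$ announce their shares on $Q_j$.

Each table thus has $2k+1$ inspections, alternating between $\mathsf A_j$ and $\mathsf B_j$. At the end, all listed entries are known, and the set of $\mathsf A_j$ is dense outside $Q_j$.

Let $\Delta_j$ be the sum of the final deficiencies of the three players outside $Q_j$. For $j\ge2$, the *local record* $\Theta_j$ consists of their announcements and the memory states announced by $\mathsf C_{j-1}$.

**Lemma 4.1.** *We have*

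$$\mathbb E[\Delta_j+|Q_j|\log n]\le\kappa_j+4k+2,\tag{4}$$

*and, for $j\ge2$,*

$$\mathrm H(\Theta_j)\le\kappa_{j-1}+246(\kappa_j+4k+2).\tag{5}$$

*Proof.* Track each player's deficiency on the coordinates that it has not yet announced or fixed. It starts at zero.

Announcing a memory state increases it in expectation by at most the entropy of that state. Announcing $d$ new shares does not increase it in expectation, since their entropy is at most $d\log|G|$. A partition step increases its sum with $|Q_j|\log n$ by at most $2$ in expectation. This proves (4).

The local record so far determines the three players' sets and the rules for their next announcements. Given that record, the entropy of an announcement is the expected logarithm of the factor by which the speaker's set shrinks. These quantities telescope to $\mathbb E[\Delta_j+3|Q_j|\log|G|]$. The incoming states contribute at most $\kappa_{j-1}$. Since $\log|G|\le82\log n$, (5) follows from (4). ∎

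The *address* of a listed slot is $(j,i,\rho)$ if it is the $\rho$-th slot of copy $i$ in $Q_j$. We call $\rho$ its *rank*. The *history* of an inspection consists of the transcript through that inspection and the true colours of all slots listed before it, in any table.

**Lemma 4.2 (Colours are hard to control).**

*(i) Given the history of an inspection, any $d$ slots listed by that inspection have prescribed colours with probability at most $(n/m)^d$.*

*(ii) Any $d$ fixed addresses are all filled and have prescribed colours with probability at most $(n/m)^d$.*

*(iii) Two fixed addresses in the same table are both filled, and their slots lead to the same position, with probability at most $20n^2/m$.*

*Proof.* (i) Consider whichever of $\mathsf A_j,\mathsf B_j$ is not inspecting. This player has been silent since its last inspection, or has not yet spoken. Its shares on the old list $Q_j$ are known, and its set is dense outside that list.

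Condition on the transcript and on the inputs of all other players. This determines the history and leaves this player uniform on its set. Prescribing $d$ new colours leaves $m^d$ possibilities for its shares on those slots. Each has probability at most $(n/m^2)^d$.

(ii) Over the given addresses filled so far, multiply the quantities $(m/n)\mathbf 1[\text{the colour is as prescribed}]$. By (i), this product is a supermartingale with initial value $1$.

(iii) Condition on the history of the inspection that fills the later address. If the other address was filled by an earlier inspection, (H2) leaves at most $20$ suitable colours. If both are filled now, it leaves at most $20m$ suitable pairs. Apply (i). ∎

### 4.3 A Successful Algorithm Lists a Path

Fix a complete transcript $\tau$ and a copy $i$. Let $Q^i$ be the set of listed slots of this copy, over all tables. For $p=1,2,3$, let $g_p^i$ be the conditional density of the $p$-th shares of all its unlisted slots.

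The three collections of shares are independent given $\tau$. Hence the unlisted entries have density $g_1^i*g_2^i*g_3^i$. The marginal density of $g_1^i$ on any $d$ slots is at most $n^d$.

Call $\tau$ *uninformative for $i$* if the following hold.

- (U1) $|Q^i|+\mathrm{KL}(g^i_2)+\mathrm{KL}(g^i_3)\le q$.
- (U2) No two slots of $Q^i$ in the same table lead to the same position.
- (U3) The slots of $Q^i$ contain no path from the root to level $L-1$.

**Lemma 4.3.** *If $\tau$ is uninformative for $i$, then $P_i(\tau)\ge(1-O(1/n))P_0(\tau)$.*

*Proof.* We drop the superscript $i$ and regard slots of different tables as distinct. For a slot $e$ of table $j$ with entry $(b,\sigma)$, put

$$\psi_e=(1-\eta)\,\mathbf 1[e\text{ is live}]\,\big(m\,\mathbf 1[\sigma=r_j(h(e,b))]-1\big).$$

The density of $\boldsymbol D_1$ is $D(c)=\mathbb E_r\prod_e(1+\psi_e)$, and $P_i(\tau)/P_0(\tau)=\mathbb E[D(c)\mid\tau]$.

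**The listed slots.** Let $\mathcal N$ be the set of nodes reachable from the root through $Q$. Let $Q'\subseteq Q$ consist of the slots whose source is in $\mathcal N$. By (U2) and (U3), $\mathcal N$ consists of the root and $|Q'|$ other nodes. They have distinct pairs (level, position) and lie at levels below $L-1$.

Let $\mathcal A$ be the event, over $r$, that all nodes of $\mathcal N$ are in the tube and no other source of a slot of $Q$ is. Then

$$\Pr[\mathcal A]\ge m^{-|Q'|}(1-q/m).$$

On $\mathcal A$, a slot of $Q'$ contributes a factor of at least $(1-\eta)m$ to $D$. Every other listed slot contributes $1$. Therefore

$$\frac{P_i(\tau)}{P_0(\tau)}\ge(1-\eta)^q(1-q/m)\,\langle g_1*g_2*g_3,D'\rangle,\qquad D'=\mathbb E_{r\mid\mathcal A}\prod_{e\notin Q}(1+\psi_e).\tag{6}$$

The prefactor is $1-O(1/n)$. It remains to bound the inner product from below.

**The expansion of $D'$.** For each $r$, every $\psi_e$ has mean zero in its own entry. Thus $\mathbb ED'=1$ and

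$$D'^{=F}=\mathbb E_{r\mid\mathcal A}\prod_{e\in F}\psi_e.$$

We claim that

$$\|D'^{=F}\|_1\le n^{-14|F|}\qquad\text{whenever }|F|\le n^{11}.\tag{7}$$

Call a pair (level, position) a *site*. Given $\mathcal A$, the values of $r$ at different sites are independent. Below level $L$, they are uniform outside a set $\mathcal B$ of at most $2q+1$ sites. Let $\mathcal B'$ consist of $\mathcal B$ and the source sites of $F$. Write $F=F_1\cup F_2$, where $F_2$ is the part in table $L$.

Fix the colours of $F$. Suppose a slot of $F_1$ ends at a site outside $\mathcal B'$ at which no other slot of $F$ ends. The value of $r$ there is uniform and occurs in only one factor, so the product has expectation zero.

If there is no such slot, expose the colours of $F_1$ in a fixed order. At least half of these slots must end in $\mathcal B'$ or at the end of an earlier slot. By (H2), for uniform colours each does so with conditional probability at most

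$$\pi=20(2q+1+2|F|)/m\le100n^{-29}.$$

This case therefore has probability at most $(2\sqrt\pi)^{|F_1|}$.

For $F_2$, the product vanishes unless all its slots are live. They must then have distinct source sites at level $L-1$. No node at that level is in $\mathcal N$. Given $\mathcal A$, they are thus all live with probability at most $(m-q)^{-|F_2|}\le(2\sqrt\pi)^{|F_2|}$.

Finally, for fixed $r$ and colours, the mean of $|\psi_e|$ over the label is at most $2\cdot\mathbf 1[e\text{ is live}]$. Hence $\|D'^{=F}\|_1\le(4\sqrt\pi)^{|F|}$, which proves (7).

For large supports we use the noise in $\boldsymbol D_1$. Each $1+\psi_e$ is a mixture that gives weight $\eta$ to the uniform density. So every character $\chi$ satisfies

$$|\widehat{D'}(\chi)|\le(1-\eta)^{|\mathrm{supp}\,\chi|}.\tag{8}$$

**The inner product.** Put $K=n^5$ and $\tilde g_p=g_p\mathbf 1[g_p\le2^K]$ for $p=2,3$. Since $z\log z\ge-1$, (U1) gives

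$$\mathbb E\tilde g_p\ge1-(q+1)/K=1-O(1/n).$$

Let $g=g_1*\tilde g_2*\tilde g_3$. As $D'\ge0$, the inner product in (6) is at least

$$\langle g,D'\rangle=\sum_F\langle g^{=F},D'^{=F}\rangle.$$

The term $F=\emptyset$ is $1-O(1/n)$.

The function $g^{=F}$ is the convolution of $\tilde g_2^{=F}$, $\tilde g_3^{=F}$ and the marginal of $g_1$ on $F$. Hence

$$\|g^{=F}\|_\infty\le n^{|F|}\,\|\tilde g_2^{=F}\|_1\,\|\tilde g_3^{=F}\|_1.$$

By Cauchy–Schwarz, Lemma 2.1 and (7), the terms with $1\le|F|\le n^{11}$ have total absolute value at most

$$\sum_{d\ge1}n^d\cdot4(4n^5)^d\cdot n^{-14d}=O(n^{-8}).$$

Parseval's identity gives $\sum_\chi|\hat g(\chi)|\le\|\tilde g_2\|_2\|\tilde g_3\|_2\le2^K$. By (8), the remaining terms contribute at most $e^{-n^6}2^{n^5}$ in absolute value. The lemma follows. ∎

Let $S$ be the set of copies $i$ for which $|Q^i|\le q$ and $Q^i$ contains a path from the root to level $L-1$.

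**Corollary 4.4.** $\mathbb E|S|\ge(1/6-O(1/n))\,t$.

*Proof.* Divergence from the uniform dist&#8203;ribution is superadditive over copies. By (3) and (4),

$$\sum_i\mathbb E\big[|Q^i|+\mathrm{KL}(g^i_2)+\mathrm{KL}(g^i_3)\big]\le2tn^3.$$

So (U1) fails for at most $2t/n$ copies in expectation. By Lemma 4.2(iii), a given copy satisfies (U1) but violates (U2) with probability at most $20Lq^2n^2/m=O(1/n)$. A copy that satisfies (U1) and violates (U3) belongs to $S$.

By Lemma 4.3, the $i$-th difference in (2) is at most $O(1/n)$ plus the probability that the transcript is not uninformative for $i$. Averaging over $i$ proves the claim. ∎

### 4.4 Tracing the Paths Backwards

For each $i\in S$, choose the lexicographically first listed path from the root to level $L-1$. Let $(e_j^i,b_j^i)$ be its arc in table $j$, and let $v_j^i$ be its position at level $j$.

The next lemma is the step that handles amortization.

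**Lemma 4.5 (One step back).** *Let $1\le j\le L-1$, and let $S'\subseteq S$ be determined by the transcript. Suppose $Z=(S',(v_j^i)_{i\in S'})$ satisfies $\mathrm H(Z)\le tn^2$. Then there are a set $S''\subseteq S'$ and a hint $\Gamma$, both determined by the transcript, such that:*

1. $\mathbb E|S'\setminus S''|=O(tn^{-3}\log n)$;
2. *$\Gamma$ takes at most $n^{3t}$ values;*
3. *$(Z,\Gamma)$ determines $S''$ and the arcs $(e_j^i,b_j^i)$ for all $i\in S''$.*

*Proof.* Fix one of the $2k+1$ inspections of table $j$. Put $Y_i=v_j^i$ if $i\in S'$ and this inspection listed $e_j^i$. Otherwise put $Y_i=\bot$. The tuple $Y$ is determined by $Z$ and a subset of $[t]$, so $\mathrm H(Y)\le2tn^2$.

**Confining the positions.** Start with $T=\emptyset$. While some $i$ has $\mathrm H(Y_i\mid Y_T)>2n^7$, add it to $T$. Each addition raises $\mathrm H(Y_T)$ by more than $2n^7$. We obtain a fixed, nonrandom set $T$ with

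$$|T|\le tn^{-5},\qquad \mathrm H(Y_i\mid Y_T)\le2n^7\quad\text{for all }i.$$

For each possible value $\omega$ of $Y_T$, define

$$C_i(\omega)=\{v\in V:\Pr[Y_i=v\mid Y_T=\omega]\ge2^{-n^{12}}\}.$$

This set is small enough for (H3).

Discard a copy $i$ with $Y_i\ne\bot$ in either of two cases: $Y_i\notin C_i(Y_T)$, or its arc is steered for $C_i(Y_T)$. By Markov's inequality, applied to the negative logarithm of the conditional probability of $Y_i$, the first case discards at most $2tn^{-5}$ copies in expectation.

**Few arcs are steered.** The value $Y_T$ may depend on the colours of all copies. We therefore bound the number of steered arcs for all its values at once.

Condition on the history of the inspection. Let $\mathcal L$ be the set of slots of rank at most $q$ that it lists, so that $|\mathcal L|\le qt$. Each $Y_i$ is either $\bot$ or the end of an arc of one of at most $q$ known slots. Thus $Y_T$ has at most $(qm+1)^{|T|}$ possible values.

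For each such value $\omega$, let $N_\omega$ count the slots in $\mathcal L$ whose actual arc is steered for $C_i(\omega)$, where $i$ is the copy of the slot. Every slot has at most $20$ steered colours. By Lemma 4.2(i),

$$\mathbb E\,2^{N_\omega}=\sum_{F\subseteq\mathcal L}\Pr[\text{all slots of }F\text{ are counted}]\le(1+20n/m)^{qt}.$$

Jensen's inequality now gives

$$\mathbb E\max_\omega N_\omega\le|T|\log(qm+1)+qt\log(1+20n/m)=O(tn^{-5}\log n).$$

This bounds the expected number of copies discarded in the second case.

**The hint.** Carry out this construction for every inspection of table $j$, and let $S''$ be the set of copies of $S'$ that remain. Since $k\le n^2$, the first assertion holds.

For each $i\in S'$, the hint names the inspection that listed $e_j^i$. Together with $Z$, this determines the tuple $Y$ of every inspection, and hence all the sets $C_i(Y_T)$. The hint also says either that $i$ is discarded or which of the at most $20$ traceable arcs into $v_j^i$ it uses. It takes at most $(21(2k+1))^t\le n^{3t}$ values. ∎

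**Lemma 4.6.** *For $L/2\le J\le L-1$, the variable $Z_J=(S,(v_J^i)_{i\in S})$ has entropy at least $tL\log n$.*

*Proof.* Suppose not. Starting from $S_J=S$, apply Lemma 4.5 to tables $J,J-1,\dots,1$. This gives sets $S_J\supseteq\dots\supseteq S_0$ and $J$ hints.

Each application is valid. An arc determines the position of its source, so $(S_j,(v_j^i)_{i\in S_j})$ is a function of $Z_J$ and the hints already produced. Its entropy is therefore at most $4tL\log n\le tn^2$.

In total, $O(tn^{-2}\log n)$ copies are discarded in expectation. Corollary 4.4 gives $\mathbb E|S_0|\ge t/7$.

Let $B=(S_0,(b_j^i)_{i\in S_0,\,j\le J})$. It is determined by $Z_J$ and the hints, so

$$\mathrm H(B)\le\mathrm H(Z_J)+3tJ\log n.$$

Now fix a value of $B$ in which $S_0$ has $u$ elements. There are at most $q^{Ju}$ choices for the ranks of the slots on these paths. By Lemma 4.2(ii), this value has probability at most $(qn/m)^{Ju}\le n^{-35Ju}$. Hence

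$$\mathrm H(B)\ge35J\log n\cdot\mathbb E|S_0|\ge5tJ\log n.$$

It follows that $\mathrm H(Z_J)\ge2tJ\log n\ge tL\log n$, a contradiction. ∎

### 4.5 Proof of Theorem 1.1(b)

The local record $\Theta_J$ determines $Q_J$ and its entries. To recover $Z_J$, it suffices to say for each copy whether it is in $S$ and, if so, to give the rank of $e_J^i$. By Lemma 4.6 and (5), for $L/2\le J\le L-1$,

$$tL\log n\le\kappa_{J-1}+246(\kappa_J+4k+2)+t\log(q+1).$$

Since $t\ge n^3$ and $k\le n^2$, this gives

$$\kappa_{J-1}+246\kappa_J\ge\tfrac12tL\log n.$$

Summing over $J$ yields $\sum_j\kappa_j=\Omega(tn^2\log n)$. ∎

## 5 Upper Bounds from Information Cost

### 5.1 Proof of Theorem 1.3

The new algorithm stores an encoding of the entire sequence of states of $\mathsf M$. At step $(i,j)$ it therefore knows

$$T=(\mathsf M_{(\le i,j-1)},\mathsf M_{(\le i-1,j)}).$$

Apply Lemma 2.3 to the law of $(X_j,\mathsf M_{(i,j)})$ given the value of $T$ under $\boldsymbol D_0$. Generate the next state using fresh public randomness, and append its prefix code to the memory.

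Given $T$ and $X_j$, the generated state follows the transition rule of $\mathsf M$. Since $\boldsymbol D_0$ has full support, the simulation is exact on every input.

The quantities $\mathrm I(\mathsf M_{(i,j)};X_j\mid T)$ are the terms of $MIC$ with $\ell=j$. The expected total length under $\boldsymbol D_0$ is thus at most

$$\Lambda=2MIC(\mathsf M,\boldsymbol D_0)+6kn.$$

If the length would exceed $\Lambda/\delta$, stop and answer "planted". This adds at most $\delta$ to the error under $\boldsymbol D_0$ and cannot increase the error under $\boldsymbol D_1$. ∎

### 5.2 Proof of Theorem 1.4

Take $u=O(\log(n/\varepsilon))$ independent runs of $\mathsf M$, so that their plurality vote errs with probability at most $\varepsilon/(2n)$. Let $W_j$ be their states at time $j$. These states are independent given $X_{\le j}$, so Lemma 3.3 gives

$$\mathrm I(W_j;X_{\le j})\le u\,\mathcal I_j.$$

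Define a channel on prefixes as follows. From $X_{\le j}$, generate $W_j$. Then draw $X'_{\le j}$ from the conditional law of the prefix given $W_j$. This channel preserves $\mu_{\le j}$ and has mutual information at most $u\mathcal I_j$.

Because $\mu$ is a product dist&#8203;ribution, the triples $(X_{\le j},W_j,X_{>j})$ and $(X'_{\le j},W_j,X_{>j})$ have the same law. Continue the runs from $W_j$ on $X_{>j}$, and compare their vote with the value of $f$ on both inputs. This gives

$$\Pr\big[f(X_{\le j},X_{>j})\ne f(X'_{\le j},X_{>j})\big]\le\varepsilon/n.\tag{9}$$

The new algorithm keeps a substitute prefix $Y_j$, starting from the empty prefix. It obtains $Y_j$ by applying the channel to $(Y_{j-1},X_j)$, using Lemma 2.3 with fresh public coins. At the end it outputs $f(Y_n)$.

By induction, $Y_j$ has law $\mu_{\le j}$ and is independent of $X_{>j}$. So (9) applies at every step, and the total error is at most $\varepsilon$. Lemma 2.3 also gives $\mathrm H(Y_j\mid R)\le2u\mathcal I_j+5$. Summing over $j$ completes the proof. ∎

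## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 2.1

We use Bonami's inequality [OD14, Theorem 9.21]: a polynomial $p$ of degree at most $d$ in independent uniform signs satisfies $\|p\|_K\le(K-1)^{d/2}\|p\|_2$ for $K\ge2$.

For $|F|=d$, put $a_F=\|g^{=F}\|_1$ and $s_F=\operatorname{sign}(g^{=F})$. Let $\varphi=\sum_Fa_Fs_F^{=F}$. Hölder's inequality gives

$$\sum_Fa_F^2=\langle g,\varphi\rangle\le\|g\|_{K/(K-1)}\|\varphi\|_K\le2\|\varphi\|_K.$$

For independent uniform $z,z'\in G^T$, define

$$\partial_F(z,z')=\sum_{U\subseteq F}(-1)^{|U|}s_F(z_{F\setminus U},z'_U).$$

Then $|\partial_F|\le2^d$ and $s_F^{=F}(z)=\mathbb E_{z'}\partial_F(z,z')$. Swapping $z_e$ with $z'_e$ negates $\partial_F$ if $e\in F$, and otherwise leaves it unchanged.

Introduce independent uniform signs $\xi_e$ by making these swaps at random. Apply Jensen's inequality, and then Bonami's inequality for fixed $z,z'$:

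$$\|\varphi\|_K\le\Big\|\sum_Fa_F\,\partial_F\prod_{e\in F}\xi_e\Big\|_K\le(4K)^{d/2}\Big(\sum_Fa_F^2\Big)^{1/2}.$$

The two inequalities together prove the lemma. ∎

### A.2 Proof of Lemma 2.2

Let $B$ be the portion of $A$ not yet assigned to a part. Choose an inclusion-maximal set $I$ such that some value $a$ has

$$\Pr_{z\in B}[z_I=a]\ge(n/|G|)^{|I|}.$$

The empty set satisfies this condition, so such an $I$ exists. Split off the part $\{z\in B:z_I=a\}$ and repeat.

By maximality, the projection $A'$ of this part is dense. Its size gives

$$\Delta(A')+|I|\log n\le\Delta(A)+\log(|A|/|B|).$$

Averaged over the parts, the last term is at most $\int_0^1\log(1/u)\,du<2$. ∎

## B Omitted Proof in Section 3

*Proof of Lemma 3.1.* Choose all values of $h$ independently and uniformly.

The count in (H1) is binomial with mean $m$. By the Chernoff bound, (H1) fails with probability at most $m|V|^2e^{-m/3}=o(1)$.

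We next show that the following holds with probability $1-o(1)$.

$(\ast)$ For all $A\subseteq\mathcal S$ and $C\subseteq V$ with $u=|A|+|C|\le2^{n^{12}+1}$, at most $10u$ arcs of slots in $A$ end in $C$.

For a given $u\ge1$, there are at most $(|\mathcal S|+|V|)^u\le|V|^{3u}$ pairs $(A,C)$. For each pair there are at most $(um)^{10u}$ choices of $10u$ arcs. These all end in $C$ with probability at most $(u/|V|)^{10u}$. The product of the three bounds is

$$\big(u^{20}m^{10}|V|^{-7}\big)^u\le|V|^{-u}.$$

Its sum over $u$ is $o(1)$. Fix a map satisfying (H1) and $(\ast)$.

Taking $|A|=|C|=1$ in $(\ast)$ gives (H2).

For (H3), let $C$ be nonempty, and let $A$ consist of the slots with more than $20$ arcs ending in $C$. Then $|A|<|C|$, since otherwise $|C|$ of these slots would violate $(\ast)$. Declare all arcs into $C$ from slots outside $A$ to be steered.

The remaining arcs form a bipartite multigraph on $A\cup C$. By $(\ast)$, every nonempty induced subgraph has a vertex of degree at most $20$. Delete such vertices one at a time. When a slot is deleted, declare its remaining arcs steered. When a position is deleted, declare its remaining arcs traceable. This gives the required division. ∎
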